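# On the Memory Needed to Minimize Adversarial Counterfactual Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reinforcement Learning (RL) agent whose observations are adversarially perturbed acts under partial observability, and recent defenses estimate beliefs from the last few observations. Under stochastic noise this is sound: when nearby states have similar dynamics, a history logarithmic in the horizon $H$ is enough. We show that it fails as badly as possible against an adversary that also uses the history. We construct environments of dimension $O(\log^2H)$, with arbitrarily similar dynamics at nearby states, in which one policy earns 99% of the maximum return under every attack and has zero worst-case Adversarial Counterfactual Error (ACoE). Yet one fixed attack holds every policy with at most $cH$ frames of memory to 1%, for a constant $c>0$. The bound covers every architecture, and holds even if the agent is told the true state after three steps. Matching upper bounds determine the worst-case memory needed for accuracy $\eta$. It is $\Theta(H\log(1/\eta))$ frames in general, and $\Theta(1/\eta)$ frames in rapidly mixing environments with a long horizon.

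## 1 Introduction

Small perturbations of the observations can ruin a trained RL policy (Zhang et al., 2020). Because they hide the true state, a natural defense is to treat the problem as a Partially Observable Markov Decision Process (POMDP). This view underlies recurrent policies (Zhang et al., 2021; Liu et al., 2024) and belief-based defenses (Sun & Zheng, 2024).

Belaire et al. (2025) turn it into an objective. Their Adversarial Counterfactual Error (ACoE) is the return a policy loses because of the attack, and they aim to keep it small while keeping the unperturbed return high. Their beliefs use one or two observations. They leave scalable multi-step beliefs as future work, and they argue that partial observability caused by an adversary differs from that caused by a noisy sensor.

These two points lead to one question: *how much of the past must a robust policy remember?* For a noisy sensor the answer is well understood. If states that can be confused have similar dynamics, the Bayes filter forgets exponentially fast, and a short window is nearly optimal. One would expect the same under attack. The adversary never touches the dynamics, and whatever it hides about the state soon becomes irrelevant.

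We show that this expectation is false. Even when the hidden part of the state is forgotten within a few steps, a robust agent may have to store a constant fraction of everything it sees over the horizon.

**Contributions:**

- We prove that nearly maximal return and zero ACoE can be attainable together, while every policy with memory sublinear in the horizon loses almost all return (Theorem 3.4).
- We show that this persists when perturbations are rare, when they satisfy the total variation hypothesis of Belaire et al. (2025), and when each is exposed three steps later.
- We determine the worst-case memory requirement up to constant factors, with and without global mixing (Theorem 3.5). In both cases it can be exponentially larger than under stochastic noise.
- We introduce a betting mechanism through which a forgetful environment uses an untrusted adversary to test the agent's memory.

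## 2 Related work

**History in adversarial RL:** Zhang et al. (2020) introduce state-adversarial MDPs. Zhang et al. (2021) observe that a fixed adversary induces a POMDP, and McMahan et al. (2024) study the complexity of optimal defense. Closest to our model, Kaplowitz et al. (2026) let both players use the history. They show that it can help either player, and compute approximate equilibria through the one-sided games of Horák et al. (2023). We quantify how much history is needed.

**Finite windows in POMDPs:** Filter stability makes short windows nearly optimal (McDonald & Yüksel, 2020; Kara & Yüksel, 2022; Golowich et al., 2023). Proposition 3.3 adapts this known argument as a baseline.

**Truncation in games:** Liu & Zhang (2023) and Sang & Maheshwari (2026) extend window guarantees to partially observable games. Both assume that the common belief does not depend on the players' strategies. An observation adversary violates this assumption. Our results show that without it, forgetful dynamics and delayed sharing of the state do not justify truncation, or any other substantial compression.

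**Memory and information lag:** General partially observable games can require very large memory (Chatterjee & Doyen, 2014), but there hidden information may persist indefinitely. Games in which it is disclosed after a bounded lag go back to Scarf & Shapley (1957). Our lower bound holds with lag three.

**Algebraic verification:** We borrow three tools from complexity theory: queries along random low-degree curves (Gemmell & Sudan, 1992), private consistency checks between competing players (Feige & Kilian, 1997), and the maintenance of one secret evaluation of a changing polynomial (Cormode et al., 2011). Our verifier is the environment, which cannot keep any secret for long. The betting mechanism addresses this obstacle.

## 3 Memory and Adversarial Counterfactual Error

**Value with and without perturbations:** Consider a finite MDP $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ with $\mathcal S\subset\mathbb R^D$, rewards in $[0,1]$, a given initial distribution, and horizon $H=1/(1-\gamma)$. Let $N(s)=\{s'\in\mathcal S:\|s-s'\|_\infty\le\epsilon\}$.

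At step $t=0,1,\dots$, the adversary $\nu$ shows an observation $o_t\in N(s_t)$, and the defender $\pi$ chooses $a_t$. The adversary knows $s_t$ and all earlier states, observations and actions. The defender knows only its observations and actions. Both may randomize privately. An adversary is *memoryless* if it is a fixed map $\mathcal S\to\Delta(\mathcal S)$. We normalize returns to $[0,1]$:

$$
U(\pi,\nu)=(1-\gamma)\,E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad V(\pi)=U(\pi,\mathsf{id}).
$$

The ACoE of $\pi$ under $\nu$ is $V(\pi)-U(\pi,\nu)$. We write $U(\pi)=\inf_\nu U(\pi,\nu)$, which is $V(\pi)$ minus the worst-case ACoE, and $U^*=\sup_\pi U(\pi)$.

**Definition 3.1 ($k$-frame policy).** A $k$-frame policy has a register $M_t$ with at most $(|\mathcal S||\mathcal A|)^k$ values and acts by

$$
(a_t,M_{t+1})=\Phi_t(M_t,o_t,\omega).
$$

The maps $\Phi_t$ are arbitrary, and $\omega$ is an unlimited private random seed. An *informed* $k$-frame policy also receives the true state $s_{t-3}$ at each step $t\ge3$.

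The register can hold the last $k$ observation-action pairs, or any other summary of that size, such as a quantized belief or recurrent state. Computation, randomness and the clock are free.

**Definition 3.2 (Smoothness).** An MDP is *locally $\Xi$-smooth* if $TV(T(\cdot|s,a),T(\cdot|s',a))\le\Xi$ for all $a$ and all $s,s'$ in a common ball $N(o)$. It is *globally $\Xi$-smooth* if this holds for all $s,s'$.

Local smoothness is the total variation form of the assumption on nearby states in the appendix of Belaire et al. (2025). Global smoothness is Dobrushin's mixing condition.

**Memoryless adversaries:** Against a known memoryless adversary, either condition makes short memory sufficient.

**Proposition 3.3.** *Let $\Xi<1/2$ and let $\nu$ be memoryless. In a locally $\Xi$-smooth MDP, some $k$-frame policy is within $2H(2\Xi)^k$ of $\sup_\pi U(\pi,\nu)$. In a globally $\Xi$-smooth MDP, the bound improves to $2(2\Xi)^k/(1-2\Xi)$.*

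**General adversaries:** Our main result shows that nothing similar holds once the adversary has memory.

**Theorem 3.4.** *For all $\Xi\in(0,1)$ and $\theta\in(0,1/2]$ there is $c>0$ with the following property. For every $H\ge1/c$, there are a locally $\Xi$-smooth MDP with $\mathcal S\subset\{-2,\dots,3\}^D$, $D=O(\log^2H)$ and $\epsilon=1$, a policy $\pi^\circ$, and an adversary $\nu^*$ such that:*

1. *$V(\pi^\circ)=1-\theta$, and $U(\pi^\circ,\nu)\ge1-\theta$ for every adversary $\nu$.*
2. *Every informed $\lfloor cH\rfloor$-frame policy $\pi$ has $U(\pi,\nu^*)\le\theta$.*
3. *Given any history through $a_t$, the adversary $\nu^*$ alters $s_{t+1}$ with probability at most $\Xi$, and the law of $o_{t+1}$ is within total variation $\Xi$ of $T(\cdot|o_t,a_t)$.*

Thus $\pi^\circ$ is nearly optimal without attack and has zero worst-case ACoE. Every short-memory policy has ACoE at least $V(\pi)-\theta$ under $\nu^*$. In this environment, the apparent conflict between value and robustness is almost entirely a shortage of memory. Part 3 is the hypothesis under which Belaire et al. (2025) compare ACoE with their surrogate objective.

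We next determine the full dependence on $k$. For a given $\gamma$, let $\Delta_{\rm loc}(k)$ be the supremum, over locally $\Xi$-smooth MDPs, of

$$
U^*-\sup\{U(\pi):\pi\text{ is a }k\text{-frame policy}\}.
$$

Define $\Delta_{\rm glob}(k)$ in the same way for globally $\Xi$-smooth MDPs.

**Theorem 3.5.** *For every $\Xi\in(0,1/2)$ there is $c>0$ such that, for all $\gamma\in(0,1)$ and $k\ge1$,*

$$
c\,\gamma^{123k}\le\Delta_{\rm loc}(k)\le\gamma^{k+1},
$$

$$
c\,\frac{(1-\gamma)\gamma^{123k}}{1-\gamma^{123k}}\le\Delta_{\rm glob}(k)\le\frac1{1-2\Xi}\cdot\frac{(1-\gamma)\gamma^{k+1}}{1-\gamma^{k+1}}.
$$

*The lower bounds also hold for informed policies.*

The first upper bound just remembers everything until discounting makes the future negligible. Under local smoothness, no method saves more than a constant factor of that memory. Under global smoothness, the loss is $\Theta(1/k)$ for $k\le H$ and $\gamma\ge1/2$. Solving the bounds for $k$ gives Table 1.

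**Table 1:** Frames needed for loss at most $\eta$, for fixed $\Xi<1/2$, any $\gamma\ge1/2$, and $\eta$ below a constant depending on $\Xi$.

| Adversary | Locally smooth | Globally smooth |
|---|---|---|
| Known and memoryless | $O(\log(H/\eta))$ | $O(\log(1/\eta))$ |
| Arbitrary | $\Theta(H\log(1/\eta))$ | $\Theta\big(H\log(1+\frac1{\eta H})\big)$ |

**Small perturbation sets:** The dimension in Theorem 3.4 has to grow with $H$. This follows by rounding the value vectors used in one-sided games (Horák et al., 2023).

**Proposition 3.6.** *Suppose every ball $N(o)$ has at most $d$ states. For every policy $\pi$ and every $\eta>0$, some policy $\pi'$ whose register has at most $|\mathcal S||\mathcal A|(1+H/\eta)^d$ values satisfies $U(\pi')\ge U(\pi)-\eta$.*

For integer states and $\epsilon=1$ we have $d\le3^D$. The separation in Theorem 3.4 therefore requires $D=\Omega(\log H)$.

## 4 Testing the Defender's Memory in a Smooth Environment

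The environment publishes random updates to a polynomial and asks the defender for its values along random curves. It does not store the polynomial, so it cannot grade the answers. The adversary could grade them, but an environment that trusted the adversary would have no robust policy.

We therefore let the adversary place secret *bets*. A bet names two points and a value at each. It is void unless the defender agrees with the first value. A coin then schedules the comparison at the second point. A disagreement is *rewarded* if the comparison is made at once, and *penalized* if it is made one step later.

For a defender that always answers correctly, these outcomes cancel whatever the adversary wrote. If the adversary writes true values, however, the reward is essentially unavailable. A wrong low-degree answer is wrong almost everywhere, including at the first point. The penalty remains, and it falls on the defender's first wrong answer.

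**Parameters:** Fix $k\ge1$, a baseline reward $r\in[1/2,1)$, and $0<\xi\le\min\{1/7,1-r\}$. Put

$$
L=41k,\qquad m=3\lceil\log_2L\rceil,\qquad \beta=\frac{1-r}{1-r+r\gamma\xi}\ge\frac12 .
$$

Let $\mathbb F$ be a field whose size $q>40m$ is a power of two. Since $L^2m\le2^m$, we can choose distinct multilinear monomials $\chi_{i,j}$ in $m$ variables, for $i\in[L^2]$ and $j\in[m]$.

**States:** A state is any tuple of the following fields.

- A *status* in $\{0,r,1\}$, which is the reward.
- A *card* $(\rho,i,w)\in\{0,1\}\times[L^2]\times\mathbb F^m$. It defines $g=\sum_jw_j\chi_{i,j}$.
- A *curve* $\varphi:\mathbb F\to\mathbb F^m$ whose coordinates have degree at most two.
- A *mode*, which is plain, locked or free, and a *pad* $u\in\mathbb F^{2m+2}$.
- A *claim*, which is empty or a pair $(\tau_0,v)\in\mathbb F^2$.
- A *bet*, which is empty, a heads bet $(\tau_1,y,\tau_2,y')\in\mathbb F^4$, or a tails bet $(\tau_1,y,x',y')\in\mathbb F^2\times\mathbb F^m\times\mathbb F$.

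The card, mode and pad are drawn independently at every step. The reset bit $\rho$ equals one with probability $1/L$, and $i,w,u$ are uniform. The mode is locked with probability $\xi$ and free with probability $\xi$. The initial state has status $r$, a uniform curve, and no claim or bet.

The cards define polynomials that are **not** part of the state:

$$
f_0=0,\qquad f_{t+1}=\begin{cases}0&\text{if }\rho_t=1,\\ f_t+g_t&\text{if }\rho_t=0.\end{cases}
$$

**Actions and transitions:** An action consists of an *echo* $e\in\mathbb F^{2m+2}$ and an *answer* $p$, a univariate polynomial of degree at most $2m$. The answer at step $t$ is *correct* if $p_t=f_t\circ\varphi_t$. Algorithm 1 defines an *absorbing* and a *transient* version of the MDP, which differ only in line 6.

---

**Algorithm 1:** Transition from $s_t$ under action $(e,p)$

1. Draw the following independently.
   - An audit $J_t\in\{0,1,2,3\}$, equal to each of $1,2,3$ with probability $\xi$.
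   - A *carry* switch and a *place* switch, each on with probability $\xi$.
   - A coin showing tails with probability $\beta$.
   - A uniform triple $\tau^{t+1}=(\tau_0',\tau_1',\tau_2')$ of distinct field elements.
   - Uniform *anchors* $z_0,z_1,z_2\in\mathbb F^m$.
2. **Audit.**
   - A *loss* occurs if $J_t=1$, the mode is locked, and $e\ne u$.
   - A *loss* occurs if $J_t=2$ and there is a claim with $p(\tau_0)\ne v$.
   - A *win* occurs if $J_t=3$, $\rho=0$, and there is a heads bet with $p(\tau_1)=y$ and $p(\tau_2)\ne y'$.
3. **Carry.** The new claim is empty unless the carry switch is on and one of the following holds.
   - If $\rho=1$, the new claim is $(\tau_0',0)$.
   - If $\rho=0$ and there is a tails bet with $p(\tau_1)=y$, set $z_0:=x'$. The new claim is $(\tau_0',y'+g(x'))$.
4. **Place.** The new bet is empty unless the place switch is on and the mode is free. In that case read $e-u$ as a new tuple $(x,y,x',y')\in(\mathbb F^m\times\mathbb F)^2$ and set $z_1:=x$.
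   - On heads, set $z_2:=x'$. The new bet is $(\tau_1',y,\tau_2',y')$.
   - On tails, the new bet is $(\tau_1',y,x',y')$.
5. The new curve is determined by $\varphi_{t+1}(\tau_j')=z_j$ for $j=0,1,2$. Draw a new card, mode and pad.
6. The new status is $1$ after a win, $0$ after a loss, and $r$ otherwise. In the absorbing version, a status of $0$ or $1$ instead stays unchanged.

---

**Perturbation sets:** Encode all fields in binary. The bits of the card and curve take values in $\{0,3\}$, so they cannot be perturbed. The same holds for the status in the absorbing version. All other bits take values in $\{0,1\}$.

For each bit of the pad, add one more coordinate. Its sign is given by that bit, and its magnitude is $2$, $1$ or $0$ in locked, plain or free mode respectively. With $\epsilon=1$, this has three consequences.

- Every observation of a locked state shows the true pad.
- Every state can be shown as a plain state with the same pad and no claim or bet.
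- A free state can be shown as such a plain state with any pad.

**The robust policy $\pi^\circ$:** It echoes the pad that it observes, computes $f_t$ from the cards, and answers correctly.

**The adversary $\nu^*$:** At step $t$, it draws independent uniform points $x_t,x_t'\in\mathbb F^m$ and forms the truthful tuple

$$
B_t=\big(x_t,f_{t+1}(x_t),x_t',f_{t+1}(x_t')\big).
$$

It shows a plain state with the true card and curve, and no claim or bet. The pad shown is $\tilde u_t=u_t+B_t$ in free mode, and $\tilde u_t=u_t$ otherwise. In the transient version, the status shown is always $r$.

**Accounting for the return:** In the transient version every win and loss *counts*. In the absorbing version only the first such event counts. Let $\mu_t^+$ and $\mu_t^-$ be the probabilities of a counted win and a counted loss at step $t$, and let $\mu^\pm=\sum_t\gamma^{t+1}\mu_t^\pm$. Then

$$
U(\pi,\nu)=r+K\big[(1-r)\mu^+-r\mu^-\big],\tag{1}
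$$

where $K=1$ in the absorbing version and $K=1-\gamma$ in the transient version. The lower bounds follow from three lemmas.

**Lemma 4.1.** *The absorbing version is locally $7\xi$-smooth, and the transient version is globally $7\xi$-smooth. In both, $\nu^*$ satisfies part 3 of Theorem 3.4 with $7\xi$ in place of $\Xi$.*

**Lemma 4.2.** *In both versions, $V(\pi^\circ)=r$ and $U(\pi^\circ,\nu)\ge r$ for every $\nu$.*

**Lemma 4.3.** *Let $\delta=\xi^4/128$ and $\Gamma=\gamma^{3L}$. Against $\nu^*$, every informed $k$-frame policy satisfies*

$$
\mu^+\le\xi\mu^-+\frac{2mH}{q},\tag{2}
$$

$$
\mu^++\mu^-\ge\frac{\delta\Gamma}{1-(1-\delta)\Gamma}\quad\text{(absorbing)},\qquad \mu^-\ge\frac{\delta\Gamma}{1-\Gamma}\quad\text{(transient)}.\tag{3}
$$

## 5 Discussion and Limitations

We have shown a quantitative difference between adversarial and stochastic partial observability. Under stochastic noise, the required memory is set by how quickly the environment forgets. Under attack, it is set by the horizon and the target accuracy. Smoothness and mixing therefore cannot give multi-step belief methods the exponential accuracy they enjoy in POMDPs. Such a guarantee needs a further restriction, for example on the adversary's memory.

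These are worst-case results. The environments are artificial, depend on $H$ and $k$, and have large action sets. The constants are not optimized, and we make no claim about the memory needed on standard benchmarks.

We also leave one value of the delay unresolved. If $s_{t-1}$ is disclosed at step $t$, the interaction is a finite stochastic game with public state $(s_{t-1},a_{t-1})$, so one frame suffices (Shapley, 1953). With delay three, linear memory is necessary. We do not know the rate for delay two.

## A Proofs and Additional Theory Results

### A.1 Smoothness and the robust policy

*Proof of Lemma 4.1.* Call a transition *quiet* if $J_t=0$, both switches are off, and the new mode is plain. Its probability is at least $1-7\xi$ and does not depend on the state or action.

After a quiet transition, the state is plain, has no claim or bet, and has a fresh card, curve and pad. Its status is $r$ in the transient version and unchanged in the absorbing version. The adversary $\nu^*$ reports such a state unaltered.

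In the absorbing version, states in a common ball have the same status. Hence each pair of distributions compared in the lemma shares a component of mass at least $1-7\xi$. ∎

*Proof of Lemma 4.2.* Locked states show their true pad, so $\pi^\circ$ never loses through its echo. A claim created by a reset is true, because then $f_{t+1}=0$.

Consider a bet in $s_t$ created from $(x,y,x',y')$. Call it *live* if $f_t(x)=y$ and $f_t(x')\ne y'$. Since $\pi^\circ$ answers correctly, only a live bet can cause a win. If a bet is carried, then $f_t(x)=y$, and the resulting claim compares $f_t(x')+g_t(x')$ with $y'+g_t(x')$. So only a live bet can cause a loss.

Let $\ell_t$ be the probability that $s_t$ holds a live bet, has $\rho_t=0$ and, in the absorbing version, has status $r$. This event is independent of that bet's coin and of the subsequent audits and switches.

A win at step $t$ needs heads and $J_t=3$. A loss at step $t+1$ needs tails, the carry switch, and $J_{t+1}=2$. Therefore

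$$
\mu_t^+=\ell_t(1-\beta)\xi,\qquad \mu_{t+1}^-\le\ell_t\beta\xi^2,\qquad\mu_0^-=0 .
$$

The definition of $\beta$ gives $(1-r)(1-\beta)=r\gamma\beta\xi$. Hence $(1-r)\mu^+\ge r\mu^-$, and (1) yields $U(\pi^\circ,\nu)\ge r$.

Without attack, $e-u=0$. Every bet then has $x=x'$ and $y=y'$, so none is live and $V(\pi^\circ)=r$. ∎

### A.2 Policies with short memory

Fix an informed $k$-frame policy playing against $\nu^*$. We make three simplifications.

1. We condition on the seed $\omega$, so the policy is deterministic. The bounds of Lemma 4.3 are preserved by averaging over $\omega$.
2. In the absorbing version, we replace the status by $r$ in all inputs of the policy. This changes no action up to and including the first win or loss, so it preserves $\mu^\pm$. In both versions the observation now reduces to $\bar o_t=(\text{card}_t,\varphi_t,\tilde u_t)$.
3. The pad $u_t$ is fresh and uniform, so $\tilde u_t$ is uniform and independent of the past, the other fields of $s_t$, and $B_t$. We may therefore draw $\tilde u_t$ independently and *define* $u_t=\tilde u_t-B_t$ in free mode, and $u_t=\tilde u_t$ otherwise. The tuple read in line 4 is then $B_t+(e_t-\tilde u_t)$.

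Call the entire sequence $(\rho_j,i_j)_{j\ge0}$ the *schedule*. Let $\mathcal H_t$ be the $\sigma$-field generated by the schedule, all draws used to produce $s_0,o_0,\dots,s_t,o_t$, and $J_0,\dots,J_t$. Variables with negative indices are omitted. Define

$$
\mathcal G_t^-=\sigma(\mathcal H_{t-3},\bar o_{t-2},\bar o_{t-1},\text{card}_t,\tilde u_t),\qquad \mathcal G_t=\sigma(\mathcal G_t^-,\varphi_t).
$$

The $\mathcal G_t$ are increasing. The register $M_t$ and the polynomial $f_t$ are $\mathcal G_t^-$-measurable, and $a_t$ is $\mathcal G_t$-measurable.

Switches and coins are indexed by the step at which their transition starts. Let $Y_t$ consist of the mode, place switch and coin of step $t-2$, the carry switch of step $t-1$, and the mode and audit of step $t$.

**Lemma A.1 (The checks are hidden).** *For $t\ge1$, the curve $\varphi_t$ is uniform, and $\mathcal G_t^-$, $\varphi_t$, $\tau^t$ and $Y_t$ are mutually independent.*

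*Proof.* The variable $Y_t$ is independent of $\mathcal H_{t-3}$. Condition on both. We reveal the remaining variables in order and show that their conditional laws do not depend on $Y_t$. The vectors $w_j$ and shown pads $\tilde u_j$ are fresh and uniform, so only the curves need attention.

*The curve $\varphi_{t-2}$.* It is produced by the transition from step $t-3$. That transition uses neither $Y_t$ nor the adversary's points of steps $t-2$ and $t-1$. Once $\bar o_{t-2}$ is revealed, the action $a_{t-2}$ and the shift $e_{t-2}-\tilde u_{t-2}$ are fixed.

*The curve $\varphi_{t-1}$.* Its anchor $z_0$ and triple $\tau^{t-1}$ are also produced without using $Y_t$ or those points. Each of $z_1,z_2$ is either a fresh anchor or the corresponding point among $x_{t-2},x'_{t-2}$ plus a fixed shift. For every value of $Y_t$, the pair $(z_1,z_2)$ is thus uniform and independent of $(z_0,\tau^{t-1})$. So the law of $\varphi_{t-1}$ does not depend on $Y_t$.

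Suppose that $Y_t$ places a tails bet in $s_{t-1}$. Its point $x'$ has not entered any revealed variable. It remains uniform and independent of them, jointly with the entries $\tau_1,y$ of that bet. In particular, whether the bet is carried does not depend on $x'$.

*The curve $\varphi_t$.* Reveal $\text{card}_t$ and $\tilde u_t$, which completes $\mathcal G_t^-$. The anchor $z_0$ is either fresh or the point $x'$ just discussed, so it is uniform. Each of $z_1,z_2$ is either fresh or a fixed shift of one of the unused points $x_{t-1},x'_{t-1}$, and the choice is independent of these points.

Hence $(z_0,z_1,z_2)$ is uniform and independent of $\tau^t$. For each fixed $\tau^t$, interpolation is a bijection from anchor triples to curves. So $(\varphi_t,\tau^t)$ has the uniform product law given $\mathcal G_t^-$ and $Y_t$. ∎

Divide time into blocks, where block $n\ge0$ consists of steps $3Ln,\dots,3L(n+1)-1$. Call a block *good* if:

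- its last $2L$ steps contain exactly one reset, at a step $t_0$ in the middle third of the block; and
- the indices $i_{t_0+1},\dots,i_{t_0+L-1}$ are distinct.

Goodness is determined by the schedule and is independent across blocks. By a union bound on repeated indices, its probability is at least $\frac12(1-1/L)^{2L-1}\ge\frac1{16}$. In a good block, put $t_1=t_0+L$. This step lies in the same block.

**Lemma A.2 (Short memory causes errors).** *If block $n$ is good, the answer at step $t_1$ is wrong with probability at least $1/2$, given $\mathcal H_{3Ln}$.*

*Proof.* Counting fields gives $|\mathcal S|\le18L^2q^{7m+9}\le q^{8m+9}$ and $|\mathcal A|=q^{4m+3}$. As $m\ge12$, we have $|\mathcal S||\mathcal A|\le q^{13m}$. Thus

$$
Q=(M_{t_1},s_{t_1-3},\text{card}_{t_1},\tilde u_{t_1})
$$

takes at most $q^{13m(k+2)}$ values. Each value determines a map $P_Q$ from curves to answers. Say that $Q$ *serves* a multilinear polynomial $f$ if $P_Q(\varphi)=f\circ\varphi$ for at least a quarter of all curves.

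A nonzero polynomial of total degree at most $m$ vanishes on at most a fraction $m/q$ of $\mathbb F^m$ (Schwartz, 1980). Applying this at $\varphi(0)$, two distinct multilinear polynomials agree along at most a fraction $m/q$ of curves. If $Q$ served five polynomials, inclusion-exclusion would give $1\ge5/4-10m/q$, contradicting $q>40m$. So each $Q$ serves at most four.

Given $\mathcal H_{3Ln}$, the polynomial $f_{t_1}=g_{t_0+1}+\dots+g_{t_1-1}$ is uniform over $q^{m(L-1)}$ polynomials. By Lemma A.1, $\varphi_{t_1}$ is uniform and independent of $(\mathcal H_{3Ln},Q,f_{t_1})$. We split according to whether any value of $Q$ serves $f_{t_1}$. The probability of a correct answer is at most

$$
\frac14+4q^{13m(k+2)-m(L-1)}=\frac14+4q^{-m(28k-27)}\le\frac12 .\qquad∎
$$

**Lemma A.3 (The first error is penalized).** *If block $n$ is good, it contains a loss with probability at least $\xi^4/8$, given $\mathcal H_{3Ln}$.*

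*Proof.* Call $t\in[t_0,t_1]$ a *slip* if $e_t\ne\tilde u_t$, or if $t>t_0$ and $p_t$ is wrong. By Lemma A.2, a slip occurs with conditional probability at least $1/2$.

The event that $t$ is the first slip belongs to $\mathcal G_t$, and $\mathcal G_t\supseteq\mathcal H_{3Ln}$. It therefore suffices to show that, on this event, a loss occurs at step $t$ with probability at least $\xi^4/4$ given $\mathcal G_t$. We use Lemma A.1 in each case.

*Wrong echo.* With conditional probability $\xi^2$, the mode is locked and $J_t=1$. Then $u_t=\tilde u_t\ne e_t$, and a loss occurs.

*Wrong answer.* We first find an event determined by $Y_t$ on which $s_t$ holds the true claim $(\tau_0,f_t(\varphi_t(\tau_0)))$, where $\tau_0$ is the first entry of $\tau^t$.

- If $t=t_0+1$, then $f_t=0$. It suffices that the carry switch of step $t_0$ is on, which has probability $\xi$.
- If $t\ge t_0+2$, require free mode, the place switch and tails at step $t-2$, and the carry switch at step $t-1$. This has probability $\beta\xi^3$. Step $t-2$ was not a slip, so the bet was created from the truthful tuple $B_{t-2}$. Step $t-1$ was not a slip, so $p_{t-1}$ agreed with its first value. Since $\rho_{t-1}=0$, the bet was carried. The claimed value is $f_{t-1}(x')+g_{t-1}(x')=f_t(x')$, and $\varphi_t(\tau_0)=x'$.

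In either case, a loss follows if $J_t=2$ and $\tau_0$ is not a root of $p_t-f_t\circ\varphi_t$. This polynomial is nonzero, is $\mathcal G_t$-measurable, and has degree at most $2m$. The element $\tau_0$ is uniform and independent of $(\mathcal G_t,Y_t)$. The conditional loss probability is thus at least $\beta\xi^4(1-2m/q)\ge\xi^4/4$. ∎

*Proof of Lemma 4.3.* We first bound the wins. None occurs at step $0$. For $t\ge1$, we distinguish two cases.

Suppose a win occurs at step $t$ and $e_{t-1}=\tilde u_{t-1}$. The bet is then truthful, so $p_t-f_t\circ\varphi_t$ vanishes at $\tau_1$ but not at $\tau_2$. Thus $\tau_1$ is a root of a nonzero $\mathcal G_t$-measurable polynomial of degree at most $2m$. By Lemma A.1, this has probability at most $2m/q$.

Every other counted win at step $t$ lies in the event $F$ that $e_{t-1}\ne\tilde u_{t-1}$ and, in the absorbing version, $s_{t-1}$ has status $r$. This event is independent of the mode, place switch and audit of step $t-1$, and of $J_t$.

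A win requires free mode, the place switch and $J_t=3$, so these wins have probability at most $\xi^3\Pr(F)$. On $F$, locked mode and $J_{t-1}=1$ give a counted loss, so $\mu^-_{t-1}\ge\xi^2\Pr(F)$. Therefore

$$
\mu_t^+\le\frac{2m}q+\xi\mu_{t-1}^- .
$$

Summing with weights $\gamma^{t+1}$ gives (2).

We now bound the losses. By Lemma A.3, each block contains a loss with probability at least $\frac1{16}\cdot\frac{\xi^4}8=\delta$. A loss in block $n$ has weight at least $\Gamma^{n+1}$. Summing over $n$ gives the transient bound in (3).

In the absorbing version, let $t_*$ be the step of the first win or loss, so that $\mu^++\mu^-=E[\gamma^{t_*+1}]$. Losses in blocks before block $j$ are $\mathcal H_{3Lj}$-measurable. We condition on the schedule and apply Lemma A.3 block by block, obtaining

$$
\Pr(t_*\ge3Ln)\le E\prod_{j<n}\Big(1-\frac{\xi^4}8\,\mathbb I(\text{block }j\text{ is good})\Big)\le(1-\delta)^n .
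$$

Thus $t_*+1$ is stochastically dominated by $3L$ times a geometric variable on $\{1,2,\dots\}$ with parameter $\delta$. It follows that

$$
E[\gamma^{t_*+1}]\ge\sum_{n\ge1}\delta(1-\delta)^{n-1}\Gamma^n=\frac{\delta\Gamma}{1-(1-\delta)\Gamma}.\qquad∎
$$

### A.3 The lower bounds

In the absorbing version, write $G=\mu^++\mu^-\le1$. Equations (1) and (2) give

$$
U(\pi,\nu^*)=r(1-G)+\mu^+\le r(1-G)+\xi G+\frac{2mH}q .\tag{4}
$$

*Proof of Theorem 3.4.* Use the absorbing version with

$$
r=1-\theta,\qquad\xi=\min\{\Xi/7,\theta/3\},\qquad c=\theta\delta/369,\qquad k=\lfloor cH\rfloor\ge1 .
$$

Let $q$ be the least power of two exceeding $\max\{40m,6mH/\theta\}$. The dimension is $O(m\log q)=O(\log^2H)$.

Lemmas 4.1 and 4.2 give smoothness and parts 1 and 3. By (3),

$$
1-G\le\frac{1-\Gamma}{1-(1-\delta)\Gamma}\le\frac{1-\Gamma}\delta\le\frac{3L}{\delta H}=\frac{123k}{\delta H}\le\frac\theta3 .
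$$

Each of the three terms on the right of (4) is now at most $\theta/3$, which proves part 2. ∎

*Proof of Theorem 3.5, lower bounds.* Take $r=1/2$, $\xi=\Xi/7$ and $q\ge24mH/(\delta\Gamma)$, and note that $\Gamma=\gamma^{123k}$. Lemma 4.1 gives the required smoothness, and Lemma 4.2 gives $U^*\ge1/2$.

In the absorbing version, (3) gives $G\ge\delta\Gamma$. By (4),

$$
\frac12-U(\pi,\nu^*)\ge\frac G3-\frac{2mH}q\ge\frac{\delta\Gamma}4 .
$$

In the transient version, (1), (2) and (3) give

$$
\frac12-U(\pi,\nu^*)=\frac{1-\gamma}2(\mu^--\mu^+)\ge\frac{(1-\gamma)\mu^-}3-\frac mq\ge\frac\delta4\cdot\frac{(1-\gamma)\Gamma}{1-\Gamma}.
$$

Both lower bounds hold with $c=\delta/4$. ∎

### A.4 The upper bounds

By Kuhn's theorem (Kuhn, 1953), every policy is equivalent to one that draws each action from a distribution determined by its observation-action history. We describe such policies through plans.

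An *$n$-step plan* $P$ consists of a distribution $P(a)$ over actions and an $(n-1)$-step plan $P^{a,o}$ for each action $a$ and next observation $o$. Its worst-case unnormalized return from the true state $s$ is

$$
\alpha_P(s)=\sum_aP(a)\Big[R(s,a)+\gamma\sum_{s'}T(s'|s,a)\min_{o\in N(s')}\alpha_{P^{a,o}}(s')\Big],\tag{5}
$$

with $\alpha_P=0$ for $n=0$. Let $\alpha_n^*$ be the maximum of $\alpha_P(s)$ over all $n$-step plans and all states. It exists by compactness. We say that $P'$ *dominates* $P$ if $\alpha_{P'}\ge\alpha_P$ everywhere.

**Lemma A.4.** *Let the MDP be globally $\Xi$-smooth with $\Xi<1/2$, and put $C=1/(1-2\Xi)$. For every $n$:*

1. *Some $n$-step plan has $\alpha_P\ge\alpha_n^*-C$ everywhere.*
2. *Every $n$-step plan is dominated by one with $\alpha_P\ge\alpha_n^*-2C$ everywhere.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Given $P$, replace each continuation by a dominating plan from part 2. The resulting plan $P'$ dominates $P$. Its minimum in (5) takes values in $[\alpha_{n-1}^*-2C,\alpha_{n-1}^*]$. Smoothness therefore gives

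$$
\max_s\alpha_{P'}(s)-\min_s\alpha_{P'}(s)\le1+2C\Xi=C .\tag{6}
$$

Applying this to a plan that attains $\alpha_n^*$ proves part 1.

For part 2, if $\max_s\alpha_{P'}(s)\le\alpha_n^*-C$, the plan from part 1 dominates $P$. Otherwise (6) shows that $\alpha_{P'}\ge\alpha_n^*-2C$ everywhere. ∎

*Proof of Theorem 3.5, upper bounds.* Put $n=k+1$. Let $v_n$ be the best worst-case unnormalized $n$-step return from the initial distribution. A policy attaining $v_n$ needs at most $k$ frames. Since $U^*\le(1-\gamma)v_n+\gamma^n$, we obtain $\Delta_{\rm loc}(k)\le\gamma^n$.

For the global bound, split time into periods of $n$ steps. Against any policy, the adversary can hold the first period to $v_n$. After the first observation of a later period, the policy follows some plan determined by the history. The adversary can hold that plan to $\alpha_n^*$. Hence

$$
U^*\le(1-\gamma)\Big[v_n+\frac{\gamma^n}{1-\gamma^n}\,\alpha_n^*\Big].
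$$

Now play optimally in the first period, and restart the plan from Lemma A.4(1) in each later period. This is a $k$-frame policy. It guarantees the same expression with $\alpha_n^*-C$ in place of $\alpha_n^*$, and the difference is the stated bound. ∎

*Proof of Proposition 3.3.* We follow McDonald & Yüksel (2020) and Kara & Yüksel (2022). Let $b_j$ be the posterior of $s_j$ under $\nu$. For $t\ge k$, start a second filter $\hat b$ at step $t-k$ from the uniform distribution on $N(o_{t-k})$. For $t<k$, use the exact filter.

The support of $\hat b_j$ contains that of $b_j$, so its updates are almost surely defined. Both supports lie in $N(o_j)$. By local smoothness, the predicted next-state laws $\lambda,\hat\lambda$ satisfy $TV(\lambda,\hat\lambda)\le\Xi\,TV(b_j,\hat b_j)$.

Let $P(o),\hat P(o)$ be the resulting observation probabilities, and let $b^o,\hat b^o$ be the posteriors. Then

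$$
\sum_oP(o)\|b^o-\hat b^o\|_1\le\sum_o\|P(o)b^o-\hat P(o)\hat b^o\|_1+\sum_o|P(o)-\hat P(o)|\le2\|\lambda-\hat\lambda\|_1 .
$$

Iterating gives $E[TV(b_t,\hat b_t)]\le(2\Xi)^k$ under every policy.

The optimal unnormalized action value $Q^*(b,a)$ of the POMDP is a supremum of linear functions of $b$ with coefficients in $[0,H]$. It is therefore $\Lambda$-Lipschitz in total variation, with $\Lambda=H$.

Under global smoothness we may take $\Lambda=C$. Indeed, the proof of Lemma A.4 is unchanged if the minimum in (5) is replaced by the average under $\nu$. Passing from $P$ to $P'$ preserves the first action, so (6) bounds the Lipschitz constant at every finite horizon, and hence in the limit.

Acting greedily for $Q^*(\hat b_t,\cdot)$ is a $k$-frame policy. By the performance difference identity in the belief MDP, its normalized loss is

$$
(1-\gamma)\sum_t\gamma^tE\Big[\max_aQ^*(b_t,a)-Q^*(b_t,a_t)\Big]\le2\Lambda(2\Xi)^k .\qquad∎
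$$

*Proof of Proposition 3.6.* The worst-case returns of infinite plans also satisfy (5), and they lie in $[0,H]$. Call $(o,v)$ *feasible* if $v\in(\eta\mathbb Z\cap[0,H])^{N(o)}$ and some infinite plan $P$ has $\alpha_P\ge v$ on $N(o)$. Fix one such plan for each feasible pair.

At $(o,v)$, the new policy draws $a$ from the first action distribution of that plan $P$. On observing $o'$, it moves to $(o',v')$, where $v'$ is $\alpha_{P^{a,o'}}$ restricted to $N(o')$ and rounded down to the grid. This pair is again feasible. The initial vector $v_0$ is obtained by rounding the return of the plan that $\pi$ follows after $o_0$. The register stores only $(o,v,a)$, so it has the stated size.

Against any adversary, $s_t\in N(o_t)$, and (5) gives

$$
v_t(s_t)\le E\big[R(s_t,a_t)+\gamma v_{t+1}(s_{t+1})\,\big|\,\text{history through }s_t,o_t\big]+\gamma\eta .
$$

Also, $E[v_0(s_0)]\ge H\,U(\pi)-\eta$. Telescoping shows that the unnormalized return is at least $H\,U(\pi)-H\eta$. ∎
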